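# CHAOS WITHOUT CROSSING AN EDGE: THE LYAPUNOV SPECTRUM OF PRACTICAL MUON

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One update of practical Muon has two local stability edges, but perturbations along a training run follow a product of changing Jacobians. We compute the limiting Lyapunov spectrum of this product for Muon with five Newton–Schulz steps and Nesterov momentum. The problem is streaming Gaussian least squares with many weight matrices, $N$ weights in total, and batch size $1\ll B\ll N$. Time tends to infinity before $N$ does. For every $0<x<1$, the largest $xN$ exponents sum to
$$\tfrac B2\log\big[(1-\kappa_\star x)^2+Jx(1-x)\big]+o(B),$$
where $\kappa_\star$ and $J$ are explicit Gaussian averages. The formula gives the onset of extensive chaos, the number of unstable directions, and the rate at which they expand. When the learning rate is large compared with the label noise, the number of unstable directions approaches a value between $N/3$ and $N/2$, for every matrix shape and momentum coefficient. Yet at all but a vanishing fraction of updates, no mode lies beyond either local edge, and the powers of the one-step Jacobian are bounded. The local modes record the mean of Muon's derivative. The trajectory also responds to its second moment.

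## 1 INTRODUCTION

Gradient descent on a fixed quadratic repeats one Jacobian. Its eigenvalues $1-\alpha\lambda$ say how many directions are unstable and how fast each grows. Work on the Edge of Stability applies this calculation at successive states of a training run (Cohen et al., 2021).

Anonymous (2026) carried out the corresponding calculation for Muon (Jordan et al., 2024). The relevant operator is $\mathbf K=\alpha\mathbf{RH}$, with $\mathbf R$ the derivative of the matrix map and $\mathbf H$ the batch Hessian. Its real eigenvalues are stable between a lower and an upper edge. Their experiments also show that one Jacobian can mispredict growth over many updates by orders of magnitude. This leaves open how many directions are unstable along training, and how fast they grow. The answer is the *Lyapunov spectrum*, the list of growth rates of the singular values of the ordered Jacobian product. We compute it for least squares.

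The mechanism is as follows. Each example reads one component of a weight perturbation and writes a correction. Under gradient descent, the correction is parallel to the example's feature vector. Under Muon, it passes through several successive derivatives $\mathbf R$, which scatter part of it into other directions. The parallel part sets the eigenvalues of $\mathbf K$. The scattered part is almost invisible to those eigenvalues, but it accumulates over updates.

**Contributions.**

- **The Lyapunov spectrum in closed form.** One quadratic polynomial gives the growth rate of volumes of every dimension $xN$ with $0<x<1$ (Theorem 2). The initial weights are arbitrary, and the long-time limit is taken at fixed model size.
- **Extensive chaos.** A positive fraction of the exponents is positive exactly when the excess loss is more than a share $1/D$ of the total loss. Here $D$ is a mean Hermite degree of the matrix map. At low noise the fraction tends to a number in $[1/3,1/2)$ (Corollary 3).
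- **The local edges do not detect it.** On both sides of this transition, the one-step Jacobian has spectral radius exactly one at all but a vanishing fraction of updates (Theorem 4).

**Related work.** Sensitivity of training to small perturbations has been measured in networks (Kwok et al., 2025). Chaos has been studied for gradient descent on multiscale losses (Kong & Tao, 2020) and found numerically for nonlinear optimizers on quadratics (Itin, 2026; Loh et al., 2026). Chemnitz & Engel (2024) use a top Lyapunov exponent for SGD at a fixed minimum. High-dimensional loss dynamics are known for signSGD and for spectral updates (Xiao et al., 2024; Paquette et al., 2026), and Xie (2026) studies Muon's response to momentum-filtered noise. Our equation for the loss level is a balance of drift and variance of the same kind.

In random recurrent networks, a mean square gain marks the onset of chaos, and noise delays it (Sompolinsky et al., 1988; Molgedey et al., 1992). Our threshold has this classical form. Such criteria concern only the top exponent. Extensive spectra were proposed by Ruelle (1982) and computed numerically for those networks by Engelken et al. (2023). Exact spectra are known for independent isotropic or free factors (Newman, 1986; Kargin, 2008), and we borrow Newman's method of following volumes. Muon's Jacobians are neither independent nor isotropic, because the trajectory generates them and momentum correlates them. We know of no earlier derivation of the Lyapunov spectrum of a nonlinear optimizer along its own stochastic trajectory.

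## 2 PRACTICAL MUON ON STREAMING LEAST SQUARES

The weights consist of $L$ matrices of a fixed shape $m\times n$, with $m,n\ge2$. Write $p=mn$ and $N=pL$, and identify $\mathbf W=(\mathbf W^1,\dots,\mathbf W^L)$ with a vector in $\mathbb R^N$. Unmarked norms are Euclidean or Frobenius norms.

**The update.** Fix $0<\beta<1$. Start from any deterministic $\mathbf W_0$ and from $\mathbf M_0=0$. With batch gradient $\mathbf G_t$ and no weight decay, Muon computes
$$\mathbf M_{t+1}=\beta\mathbf M_t+(1-\beta)\mathbf G_t,\quad \mathbf P_t=\beta\mathbf M_{t+1}+(1-\beta)\mathbf G_t,\quad \mathbf W_{t+1}=\mathbf W_t-\alpha\Psi_\delta(\mathbf P_t).\tag{1}$$
The map $\Psi_\delta$ acts on each matrix separately. If that matrix has singular value decomposition $\mathbf P=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$, then
$$\Psi_\delta(\mathbf P)=\chi_{m,n}\sum_i g\Big(\frac{\sigma_i}{\|\mathbf P\|+\delta}\Big)\mathbf u_i\mathbf v_i^\top .$$
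Here $\delta>0$ is the normalization offset, $\chi_{m,n}=\sqrt{\max\{1,m/n\}}$, and $g$ is the fifth iterate of $3.4445s-4.7750s^3+2.0315s^5$. We use only that $g$ is an odd polynomial with $g(s)/s>0$ on $[0,1]$. Other coefficients and depths with this property are also covered.

**The loss.** Each update draws $B$ fresh examples
$$\mathbf a_i\sim\mathcal N(0,\mathbf I_N),\qquad y_i=\langle\mathbf a_i,\mathbf W_\star\rangle+\sigma\sqrt L\,\xi_i,\qquad \xi_i\sim\mathcal N(0,1),$$
where $\sigma>0$ and the target $\mathbf W_\star$ is arbitrary. The batch loss is $\frac1{2\sqrt{BL}}\sum_i(\langle\mathbf a_i,\mathbf W\rangle-y_i)^2$. Its prefactor makes gradient entries of order one and only fixes the unit of $\delta$. Put
$$\mathbf X_t=\mathbf W_t-\mathbf W_\star,\qquad q_t=\|\mathbf X_t\|^2/L,\qquad S_t=\sigma^2+q_t .$$
Thus $q_t$ measures excess loss and $S_t$ measures total loss. Fix $0<\gamma<1$ and $\eta>0$, and set
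$$B=\lfloor L^\gamma\rfloor,\qquad b=B/L,\qquad \alpha=\eta\sqrt b .$$
At this scale of learning rate, excess loss and label noise are comparable.

**The exponents.** Let $\mathbf A_t$ be the Jacobian of $(\mathbf W_t,\mathbf M_t)\mapsto(\mathbf W_{t+1},\mathbf M_{t+1})$ on the realized batch. Let $\mathbf H_t$ be the batch Hessian, $\mathbf R_t=\mathrm D\Psi_\delta(\mathbf P_t)$, and $\mathbf K_t=\alpha\mathbf R_t\mathbf H_t$. Define
$$\lambda_i(t)=\frac1t\log\sigma_i(\mathbf A_{t-1}\cdots\mathbf A_0),\qquad \lambda_1(t)\ge\dots\ge\lambda_{2N}(t).$$
We write $Y_{L,t}\Rightarrow c$ when $\lim_{L\to\infty}\limsup_{t\to\infty}\mathbb E|Y_{L,t}-c|=0$.

## 3 STABILITY ALONG THE TRAJECTORY

We first reduce the matrix map and the momentum rule to a few numbers. We then state the spectrum, count its unstable directions, and compare it with the local modes.

### 3.1 The Degree of the Muon Update

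Equation 1 gives $\mathbf P_t=\sum_{j\le t}c_j\mathbf G_{t-j}$, with $c_0=1-\beta^2$ and $c_j=(1-\beta)\beta^{j+1}$ for $j\ge1$. These weights sum to one. Put $\bar c^{\,2}=\sum_jc_j^2$. White noise filtered by them has autocorrelation $\rho_l=\bar c^{\,-2}\sum_jc_jc_{j+|l|}$. Summing geometric series gives $\rho_l=\rho_1\beta^{|l|-1}$ for $l\neq0$, and
$$\rho_1=\frac{\beta^2(1+\beta-\beta^2)}{1+2\beta-2\beta^3}\le\beta,\qquad \Theta_k:=\sum_{l\in\mathbb Z}\rho_l^k=1+\frac{2\rho_1^k}{1-\beta^k}.$$

Let $\mathbf Z$ be a standard Gaussian $m\times n$ matrix. For an offset $u\ge0$, let $w_k$ be the squared $L^2$ norm of the degree $k$ Hermite component of $\Psi_u(\mathbf Z)$. Only odd degrees occur. Define
$$\Omega=\sum_kw_k\Theta_k,\qquad \pi_k=\frac{w_k\Theta_k}{\Omega},\qquad D=\sum_kk\,\pi_k .\tag{2}$$
The number $\Omega$ is the long-run variance of the update under pure noise. The number $\pi_1$ is the linear share of that variance, and $D$ is its *mean degree*. A linear map would have $\pi_1=D=1$. Muon's map is bounded, so $\pi_1<1<D$.

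**Lemma 1** (The loss level)**.** *There is $\delta_0>0$, depending only on $m,n,g,\beta$, with the following property. If $0<\delta\le\delta_0\sigma$, then*
$$\eta=2\sqrt{\frac{\pi_1}{p\,\Omega}}\;\frac{q}{\sqrt{\sigma^2+q}},\qquad\text{with (2) evaluated at }u=\frac{\delta}{\bar c\sqrt{\sigma^2+q}},\tag{3}$$
*has exactly one solution $q=q_\star>0$.*

From now on we assume $0<\delta\le\delta_0\sigma$, with $\delta_0$ reduced once more in Appendix D. Unless stated otherwise, $\Omega,\pi_1,D$ are evaluated at $q_\star$. Appendix B shows that training spends almost all its time near $q_\star$. Define
$$f=\frac{q_\star}{\sigma^2+q_\star},\qquad \kappa_\star=2\pi_1f,\qquad J=4\pi_1Df^2 .\tag{4}$$
Thus $f$ is the share of the loss caused by the optimizer.

### 3.2 One Polynomial Gives the Lyapunov Spectrum

**Theorem 2** (Lyapunov spectrum of practical Muon)**.** *Let*
$$\mathcal P(x)=(1-\kappa_\star x)^2+Jx(1-x).$$
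*For every $0<x<1$,*
$$\frac1B\sum_{i\le xN}\lambda_i(t)\ \Rightarrow\ \frac12\log\mathcal P(x),\qquad \frac NB\,\lambda_{\lfloor xN\rfloor}(t)\ \Rightarrow\ \frac{\mathcal P'(x)}{2\mathcal P(x)}.\tag{5}$$

The polynomial describes the effect of one example. Consider a subspace of perturbations of dimension $xN$, with orthogonal projector $\mathbf\Pi$. An example with unit feature vector $\mathbf a$ eventually writes a correction along some vector $\mathbf c$. The map $\mathbf I-\mathbf c\mathbf a^\top$ multiplies squared volume in the subspace by
$$(1-\mathbf a^\top\mathbf\Pi\mathbf c)^2+\|\mathbf\Pi\mathbf a\|^2\,\|(\mathbf I-\mathbf\Pi)\mathbf c\|^2 .$$
The three quantities that appear here approach $\kappa_\star x$, $x$, and $J(1-x)$.

The proof in Appendix C must handle three difficulties. The correction is spread over future updates, the subspace is correlated with the trajectory, and an infinite run meets arbitrarily rare, nearly singular Jacobians.

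### 3.3 A Third to a Half of the Directions Are Unstable

Expanding the polynomial gives
$$\mathcal P(x)=1+4\pi_1f\big[(Df-1)x-f(D-\pi_1)x^2\big].\tag{6}$$

**Corollary 3** (Extensive chaos)**.** *Let*
$$x_\star=\frac{(D-1/f)_+}{2(D-\pi_1)}<\frac12 .$$

1. *The number of positive exponents satisfies $N^{-1}\#\{i:\lambda_i(t)>0\}\Rightarrow x_\star$. The limit is positive exactly when $Df>1$.*
2. *Their sum satisfies*
$$\frac1B\sum_i\lambda_i(t)_+\ \Rightarrow\ \frac12\log\Big(1+\frac{\pi_1(Df-1)_+^2}{D-\pi_1}\Big).$$
3. *The largest $k\ge0$ with $\lambda_1(t)+\dots+\lambda_k(t)\ge0$ satisfies $k/N\Rightarrow2x_\star$.*
4. *As $\eta/\sigma\to\infty$, the polynomial $\mathcal P$ converges to a limit depending only on $m,n,g,\beta$, and $x_\star$ converges to a number in $[1/3,1/2)$.*

Part 3 gives the Lyapunov dimension of Kaplan & Yorke (1979). By Part 4, a smaller learning rate lowers the loss but leaves the instability essentially unchanged, as long as label noise is negligible.

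In the limit of zero offset, the numbers in (2) do not depend on the loss. The condition $Df>1$ then reads
$$\alpha>2\sigma\sqrt{\frac{\pi_1}{\Omega\,D(D-1)}\cdot\frac BN}.$$

Momentum enters through $\Theta_k$. As $\beta\to0$ at fixed $u$, $D$ tends to the arithmetic mean of the degree under the weights $w_k$, which is governed by the mean square of $\mathrm D\Psi_u$. As $\beta\to1$, we have $(1-\beta)\Theta_k\to2/k$ and $(1-\beta)k\Theta_k\le k+2$. Dominated convergence gives
$$D\longrightarrow\frac{\sum_kw_k}{\sum_kw_k/k}\le\frac{\sum_kw_k}{w_1}.$$
Heavy momentum therefore replaces the arithmetic mean by the harmonic mean. The last bound does not involve the large derivatives of the Newton–Schulz polynomial.

### 3.4 No Mode Crosses a Local Edge

Theorem 1 of Anonymous (2026), without weight decay, states that each eigenvalue $\kappa$ of $\mathbf K_t$, counted with algebraic multiplicity, gives two eigenvalues $\mu$ of $\mathbf A_t$ through
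$$(\mu-\beta)(\mu-1)+(1-\beta)\big((1+\beta)\mu-\beta\big)\kappa=0.\tag{7}$$
For real $\kappa$, both lie in the open unit disk exactly when $0<\kappa<\frac{2(1+\beta)}{(1-\beta)(1+2\beta)}$. This upper edge exceeds $2$, whereas $0<\kappa_\star<2$.

**Theorem 4** (The local modes are stable)**.** *There is $\kappa_1\in(0,\kappa_\star)$ such that, for each $\varepsilon>0$, the following statements hold outside a set of updates whose expected long-run frequency tends to zero as $L\to\infty$.*

1. *The operator $\mathbf K_t$ has exactly $B$ nonzero eigenvalues, each within $\varepsilon$ of $\kappa_\star$ or $\kappa_1$.*
2. *The Jacobian $\mathbf A_t$ has spectral radius one, and $\sup_r\|\mathbf A_t^r\|<\infty$.*

The multiplier one comes from the directions that the batch does not see. Repeating a typical Jacobian thus predicts bounded perturbations, even when the ordered product expands about $N/3$ or more independent directions exponentially. This is the reverse of the discrepancy measured by Anonymous (2026), where one Jacobian predicted too much growth.

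## 4 CONCLUSION

On streaming least squares, two moments of the momentum-filtered derivative determine the Lyapunov spectrum of practical Muon. The first, $\kappa_\star$, is visible in the local modes. The second, $J$, is not, and it can make a fixed fraction of all directions unstable on a convex loss.

The results assume isotropic Gaussian features, fresh batches, many matrices of a fixed shape, and no weight decay. They do not locate the $o(N)$ most extreme exponents. In particular, when $Df\le1$ we prove that all but $o(N)$ exponents are negative, but we do not prove that the largest is. We report no experiments.

## REFERENCES

Anonymous. Beyond Hessian sharpness: Two local stability edges in practical Muon. Submitted to ICLR 2027, 2026.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters*, 8, 2001.

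D. Chemnitz and M. Engel. Characterizing dynamical stability of stochastic gradient descent in overparameterized learning. arXiv:2407.20209, 2024.

J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*, 2021.

R. Engelken, F. Wolf, and L. F. Abbott. Lyapunov spectra of chaotic recurrent neural networks. *Physical Review Research*, 5, 2023.

E. Ghadimi, H. R. Feyzmahdavian, and M. Johansson. Global convergence of the heavy-ball method for convex optimization. *European Control Conference*, 2015.

A. Itin. Physics-inspired optimizers beyond the edge of stability: Period-two orbits and delayed instability. arXiv:2610.27321, 2026.

K. Jordan, Y. Jin, V. Boza, J. You, F. Cesista, L. Newhouse, and J. Bernstein. Muon: An optimizer for hidden layers in neural networks, 2024.

J. L. Kaplan and J. A. Yorke. Chaotic behavior of multidimensional difference equations. *Lecture Notes in Mathematics*, 730, 1979.

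V. Kargin. Lyapunov exponents of free operators. *Journal of Functional Analysis*, 255, 2008.

L. Kong and M. Tao. Stochasticity of deterministic gradient descent: Large learning rate for multiscale objective function. *NeurIPS*, 2020.

D. Kwok, G. S. Altıntaş, C. Raffel, and D. Rolnick. The butterfly effect: Neural network training trajectories are highly sensitive to initial conditions. *ICML*, 2025.

K. Loh, J. D. Mireles James, Z. Xu, and M. Tao. The dynamics of RMSProp beyond the stability threshold. arXiv:2610.30078, 2026.

L. Molgedey, J. Schuchhardt, and H. G. Schuster. Suppressing chaos in neural networks by noise. *Physical Review Letters*, 69, 1992.

C. M. Newman. The distribution of Lyapunov exponents: Exact results for random matrices. *Communications in Mathematical Physics*, 103, 1986.

E. Paquette, N. Marshall, L. Benigni, G. Wang, A. Agarwala, and C. Paquette. Phases of Muon: When Muon eclipses SignSGD. arXiv:2605.09552, 2026.

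M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

D. Ruelle. Large volume limit of the distribution of characteristic exponents in turbulence. *Communications in Mathematical Physics*, 87, 1982.

H. Sompolinsky, A. Crisanti, and H. J. Sommers. Chaos in random neural networks. *Physical Review Letters*, 61, 1988.

K. L. Xiao, N. Marshall, A. Agarwala, and E. Paquette. Exact risk curves of signSGD in high-dimensions: Quantifying preconditioning and noise-compression effects. arXiv:2411.12135, 2024.

X. Xie. Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861, 2026.

## GUIDE TO THE APPENDIX

Appendix A computes Gaussian averages of the matrix map and proves Lemma 1. Appendix B controls the trajectory over infinite time. Appendix C proves Theorem 2. Appendix D proves Corollary 3 and Theorem 4.

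Constants $c,C>0$ may change between lines. They never depend on $L$, on $t$, or on the initial weights. We take $L$ large and write $\Psi=\Psi_\delta$.

## A GAUSSIAN AVERAGES OF THE MUON MAP

Here $\Psi_u$ acts on one matrix, and constants depend only on $m,n,g,\beta$. The map is odd and uniformly bounded. It commutes with left and right multiplication by orthogonal matrices, and $\Psi_u(r\mathbf P)=\Psi_{u/r}(\mathbf P)$ for $r>0$.

It is a fixed matrix polynomial evaluated at $\mathbf P/(\|\mathbf P\|+u)$, a point of the unit ball. Together with $g(s)\ge cs$ on $[0,1]$, this gives, for $\mathbf P\ne0$,
$$\langle\mathbf P,\Psi_u(\mathbf P)\rangle\ge\frac{c\|\mathbf P\|^2}{\|\mathbf P\|+u},\qquad \|\Psi_u(\mathbf P')-\Psi_u(\mathbf P)\|\le\frac{C\|\mathbf P'-\mathbf P\|}{\|\mathbf P\|},\tag{8}$$
$$\|\partial_u\Psi_u(\mathbf P)\|\le\frac C{\|\mathbf P\|},\qquad \|\mathrm D\Psi_u(\mathbf P)[\mathbf P]\|\le\frac{Cu}{\|\mathbf P\|}.\tag{9}$$
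For fixed $u>0$, the derivative $\mathrm D\Psi_u$ exists everywhere and is bounded and Lipschitz.

Since $p\ge4$, we have $\mathbb E\|\mathbf Z\|^{-2}<\infty$. Hence $u\mapsto\Psi_u$ is Lipschitz from $[0,1]$ into Gaussian $L^2$. By dominated convergence, it is also continuous into the Gaussian Sobolev space. Also $1\le\Theta_k\le\Theta_1=\bar c^{\,-2}$, and (8) gives $w_1\ge c$. Thus $\Omega$ and $\pi_1$ are Lipschitz and bounded below on $[0,1]$, and $D$ is finite and continuous there.

*Proof of Lemma 1.* We have $u\le\delta_0/\bar c$. The logarithmic derivative of the right side of (3) with respect to $\log q$ is at least $\frac12-Cu$. For small $\delta_0$, that side therefore increases strictly from $0$ to $\infty$. We also take $\delta_0\le\bar c/2$. □

**Lemma 5** (The averaged update points inward)**.** *For every matrix $\mathbf y$ and every $u\ge0$, $\mathbb E\langle\mathbf y,\Psi_u(\mathbf y+\mathbf Z)\rangle\ge0$. For $u\le1$, it is at least $c\min\{\|\mathbf y\|^2,\|\mathbf y\|\}$.*

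*Proof.* The expectation equals $e^{-\|\mathbf y\|^2/2}\,\mathbb E[\langle\mathbf y,\Psi_u(\mathbf Z)\rangle e^{\langle\mathbf y,\mathbf Z\rangle}]$. Write $\mathbf Z=\sum_i\sigma_i\mathbf u_i\mathbf v_i^\top$ with independent Haar frames, independent of the singular values. Write $\Psi_u(\mathbf Z)=\sum_i g_i\mathbf u_i\mathbf v_i^\top$ with $g_i\ge0$, and put $y_i=\mathbf u_i^\top\mathbf y\mathbf v_i$. Averaging over the signs of the $\mathbf u_i$ turns the integrand into
$$\sum_ig_iy_i\sinh(\sigma_iy_i)\prod_{j\ne i}\cosh(\sigma_jy_j)\ \ge\ \sum_ig_i\sigma_iy_i^2 .$$
The right side has mean $\|\mathbf y\|^2\,\mathbb E\langle\mathbf Z,\Psi_u(\mathbf Z)\rangle/p$. This proves nonnegativity, and the lower bound for bounded $\mathbf y$. For large $\mathbf y$, (8) bounds the expectation below by $c\|\mathbf y\|-C$. □

**Lemma 6** (Moments under filtered noise)**.** *Fix $S\ge\sigma^2$ and evaluate (2) at $u=\delta/(\bar c\sqrt S)$. Let $\mathbf N_t=\sqrt S\sum_{j\ge0}c_j\mathbf Z_{t-j}$ for independent standard Gaussian matrices $\mathbf Z_t$, and let $\widetilde{\mathbf R}=\sum_{j\ge0}c_j\mathrm D\Psi(\mathbf N_j)$. Then $\Gamma_l=\mathbb E\langle\Psi(\mathbf N_0),\Psi(\mathbf N_l)\rangle$ satisfies $|\Gamma_l|\le C\beta^{|l|}$, and*
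$$\sum_{l\in\mathbb Z}\Gamma_l=\Omega,\qquad \mathbb E\,\mathrm D\Psi(\mathbf N_0)=a\mathbf I\ \text{ with }a=\sqrt{\frac{\pi_1\Omega}{pS}},\qquad \mathbb E\,\widetilde{\mathbf R}\widetilde{\mathbf R}^\top=\frac{D\Omega}{pS}\mathbf I .$$

*Proof.* The matrices $\mathbf z_t=\mathbf N_t/(\bar c\sqrt S)$ are standard Gaussian with correlations $\rho_l$, and $\Psi(\mathbf N_t)=\Psi_u(\mathbf z_t)$. Hermite orthogonality gives
$$\Gamma_l=\sum_kw_k\rho_l^k,\qquad \mathbb E\langle\mathrm D\Psi_u(\mathbf z_0),\mathrm D\Psi_u(\mathbf z_l)\rangle=\sum_kkw_k\rho_l^{k-1}.$$
The claims about $\Gamma_l$ follow.

Both expected operators commute with all signed row and column permutations, so they are scalar. Gaussian integration by parts gives $w_1=p\bar c^{\,2}Sa^2$, and (8) gives $a>0$. Since $\Theta_1=\bar c^{\,-2}$, this is the stated value of $a$. Finally,
$$\mathbb E\|\widetilde{\mathbf R}\|^2=\frac1{\bar c^{\,2}S}\sum_{i,j}c_ic_j\sum_kkw_k\rho_{i-j}^{k-1}=\frac1S\sum_kkw_k\Theta_k=\frac{D\Omega}S.\qquad\square$$

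Equation 3 says that $2aq_\star=\eta\Omega$. At $S=\sigma^2+q_\star$, it follows that
$$\mathbb E[\eta p\widetilde{\mathbf R}]=\kappa_\star\mathbf I,\qquad \mathbb E\big[(\eta p)^2\widetilde{\mathbf R}\widetilde{\mathbf R}^\top\big]=J\,\mathbf I.\tag{10}$$

## B THE TRAINING TRAJECTORY

### B.1 One Example Carries the Gradient

Let $\mathbf\Lambda_t=(\mathbf I-\mathbf X_t\mathbf X_t^\top/(LS_t))^{1/2}$. It differs from $\mathbf I$ by rank at most one, and its eigenvalues lie in $[\sigma/\sqrt{S_t},1]$.

**Lemma 7** (Exact representation of a batch)**.** *The joint law of the trajectory and its Jacobians is unchanged if update $t$ uses*
$$\mathbf a_1=\sqrt{\zeta_tb/S_t}\,\mathbf X_t+\mathbf\Lambda_t\mathbf Z_t,\qquad \mathbf a_i=\mathbf\Lambda_t\mathbf z_{t,i}\quad(2\le i\le B),$$
$$\mathbf G_t=\sqrt{\zeta_tS_t}\,\mathbf a_1,\qquad \alpha\mathbf H_t=\eta p\,\widehat{\mathbf H}_t,\qquad \widehat{\mathbf H}_t=\frac1N\sum_i\mathbf a_i\mathbf a_i^\top .$$
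*Here $B\zeta_t$ is chi-squared with $B$ degrees of freedom, the vectors $\mathbf Z_t,\mathbf z_{t,i}\in\mathbb R^N$ are standard Gaussian, and all these variables are independent.*

*Proof.* Given the past, the residuals $r_i$ are independent $\mathcal N(0,LS_t)$ variables. Gaussian regression writes the features as $r_i\mathbf X_t/(LS_t)+\mathbf\Lambda_t\mathbf z_i$, with standard Gaussian $\mathbf z_i$ independent of $\mathbf r$. Rotate the example index so that $\mathbf r$ becomes $\|\mathbf r\|\mathbf e_1$. This preserves the gradient, the Hessian, and the conditional law of the $\mathbf z_i$. Set $\zeta_t=\|\mathbf r\|^2/(BLS_t)$. □

The trajectory depends only on $(\zeta_t,\mathbf Z_t)_{t\ge0}$. The other $B-1$ Gaussian vectors affect only the Jacobians. Let $\mathcal F_t$ be generated by all variables of the updates before $t$. Expanding $\mathbf\Lambda_t$ gives
$$\mathbf G_t=\sqrt b\,\tilde\zeta_t\mathbf X_t+\sqrt{\zeta_tS_t}\,\mathbf Z_t,\qquad |\tilde\zeta_t-\zeta_t|\le\sqrt{\frac{\zeta_t}B}\,\frac{|\langle\mathbf X_t,\mathbf Z_t\rangle|}{\sqrt{LS_t}}.\tag{11}$$
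Given $\mathcal F_t$, every $L^r$ norm of $\zeta_t-1$ and $\tilde\zeta_t-1$ is at most $C_rB^{-1/2}$. Because $\Psi$ is bounded, each $\mathbf X_t^\ell$ and $\sqrt{S_t}$ change by at most $C\alpha$ per update.

### B.2 Moment Bounds

Put $\tau=\lceil\log^2L\rceil$ and $\varepsilon_L=B^{-1/2}+b^{1/2}$. Then $\beta^\tau$ is smaller than every power of $L$. Write $\operatorname{avg}$ for the average over the $L$ matrices. We use three conventions.

- $\overline{\mathbb E}Y_t=\limsup_{T\to\infty}T^{-1}\sum_{t<T}\mathbb EY_t$, at fixed $L$.
- $Y_t\prec\epsilon$ means that $\overline{\mathbb E}\operatorname{avg}\|Y_t^\ell\|^r\le\epsilon^r(\log L)^{C_r}$ for every $r\ge1$. For scalars, the average is omitted. This relation is preserved by products, conditional expectations, time shifts, and sums of $O(\tau)$ terms with uniform bounds.
- $Y_t\rightsquigarrow y$ means that for each $\varepsilon>0$, the frequency $\overline{\mathbb E}\,\mathbf 1\{|Y_t-y|>\varepsilon\}$ is $O(L^{-c})$ for some $c>0$. For matrices we use the operator norm.

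We freeze the slow variables at an earlier time $s$. For $s+\tau-1\le t\le s+2\tau$, (1) and (11) give
$$\mathbf P_t=\mathbf N_t+\sqrt b\,\mathbf X_s+\mathbf e_t,\qquad \mathbf N_t=\sqrt{S_s}\sum_{j<\tau}c_j\sqrt{\zeta_{t-j}}\,\mathbf Z_{t-j},\tag{12}$$
where
$$\mathbf e_t=\beta^{\tau+1}(\mathbf M_{t-\tau+1}-\sqrt b\,\mathbf X_s)+\sum_{j<\tau}c_j\Big[\sqrt b(\tilde\zeta_{t-j}\mathbf X_{t-j}-\mathbf X_s)+(\sqrt{S_{t-j}}-\sqrt{S_s})\sqrt{\zeta_{t-j}}\,\mathbf Z_{t-j}\Big].$$

**Lemma 8.** *We have $\mathbf X_t\prec1$, $S_t\prec1$, and $\mathbf M_t\prec1$.*

*Proof.* Fix one matrix and drop its index. Take $s=t-\tau+1$, and put
$$\mathbf x=\mathbf X_s,\qquad \omega_s=\sqrt{S_s}+\sqrt b\|\mathbf x\|,\qquad \vartheta=\sqrt b\|\mathbf x\|/\omega_s .$$
Given $\mathcal F_s$ and the $\zeta$'s, $\mathbf N_t$ is a centered Gaussian matrix. Its entry variance is at least $c_0^2\zeta_tS_s$, and lies between $\bar c^{\,2}S_s/4$ and $4S_s$ with probability at least one half. Lemma 5 and the bound $\mathbb E\|\mathbf y+\mathbf Z\|^{-2}\le C/(1+\|\mathbf y\|^2)$ give
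$$\mathbb E[\langle\mathbf x,\Psi(\mathbf N_t+\sqrt b\,\mathbf x)\rangle\mid\mathcal F_s]\ge c\|\mathbf x\|\vartheta,\qquad \mathbb E[\|\mathbf N_t+\sqrt b\,\mathbf x\|^{-2}\mid\mathcal F_s]\le C\omega_s^{-2}.$$
The conditional $L^2$ norm of $\mathbf e_t$ is at most $C(\beta^\tau\|\mathbf M_s\|+B^{-1/2}\sqrt b\|\mathbf x\|+\alpha\tau)$. By (8) and Cauchy–Schwarz,
$$\mathbb E[\langle\mathbf x,\Psi(\mathbf P_t)\rangle\mid\mathcal F_s]\ge(c\|\mathbf x\|-C\tau)\vartheta-C\beta^\tau\|\mathbf x\|\,\|\mathbf M_s\|/\omega_s .$$

Fix $r\ge3$. Since $\|\mathbf X_t-\mathbf x\|\le C\alpha\tau\le1$, Taylor's formula gives
$$\|\mathbf X_{t+1}\|^r-\|\mathbf X_t\|^r\le-r\alpha\|\mathbf x\|^{r-2}\langle\mathbf x,\Psi(\mathbf P_t)\rangle+Cb\tau(1+\|\mathbf x\|)^{r-2}.$$
The term $C\tau\vartheta$ is absorbed by $c\|\mathbf x\|\vartheta$ unless $\|\mathbf x\|=O(\tau)$. In that case $\vartheta\le C\sqrt b\,\tau$. The conditional mean of the increment is therefore at most
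$$-c\alpha\vartheta\|\mathbf x\|^{r-1}+Cb\tau^r+Cb\tau(1+\|\mathbf x\|)^{r-2}+C\alpha\beta^\tau\|\mathbf x\|^{r-1}\|\mathbf M_s\|/\omega_s .\tag{13}$$

For the last term, use $\mathbf M_s=\sum_{j=1}^s(1-\beta)\beta^{j-1}\mathbf G_{s-j}$ and $\mathbb E[\|\mathbf G_v\|\mid\mathcal F_v]\le C\omega_v$. Over $j$ updates, both $\omega$ and $1+\|\mathbf X\|$ change by a factor of at most $1+Cj$. Hence the last term has mean at most $C\alpha\beta^\tau\,\mathbb E(1+\|\mathbf x\|)^{r-1}$.

Now average over matrices, and write $U_r(t)=\operatorname{avg}\|\mathbf X_t^\ell\|^r$. Matrices with $\|\mathbf x\|\ge\sqrt{S_s}/4$ have $\vartheta\ge c\sqrt b$. By Jensen's inequality, the others contribute at most $(\sqrt{S_s}/4)^{r-1}\le C+\frac12U_{r-1}(s)$ to $U_{r-1}(s)$. Young's inequality absorbs the third term of (13). We obtain
$$\mathbb EU_r(t+1)-\mathbb EU_r(t)\le-cb\,\mathbb EU_{r-1}(s)+Cb\tau^r .$$
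Summing over $t$ gives $\overline{\mathbb E}U_{r-1}\le C\tau^r$, so $\mathbf X_t\prec1$. The other two claims follow from Jensen's inequality and (11). □

### B.3 The Loss Level and the Averaged Derivative

**Lemma 9.** *We have $q_t\rightsquigarrow q_\star$. In the range of (12), $\mathbf P_t-\mathbf N_t^\circ\prec\varepsilon_L$, where $\mathbf N_t^\circ=\sqrt{S_s}\sum_{j<\tau}c_j\mathbf Z_{t-j}$.*

*Proof.* We start from
$$q_{t+1}-q_t=-2\alpha\operatorname{avg}\langle\mathbf X_t,\Psi(\mathbf P_t)\rangle+\alpha^2\operatorname{avg}\|\Psi(\mathbf P_t)\|^2 .\tag{14}$$
Lemma 8 gives $\mathbf e_t\prec\sqrt b$. The first average in (14) is therefore $\operatorname{avg}\langle\mathbf X_s,\Psi(\mathbf N_t)\rangle$ up to an error $\prec\sqrt b$. Given $\mathcal F_s$ and the $\zeta$'s, this is an average of independent centered terms, so it is $\prec L^{-1/2}\le\sqrt b$. Thus $q_{t+1}-q_t\prec b$.

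Inserting this bound into the formula for $\mathbf e_t$ improves the estimate to $\mathbf e_t\prec\sqrt b\,\varepsilon_L$. The second claim follows. Since $\mathrm D\Psi$ is Lipschitz, we also get
$$\Psi(\mathbf P_t)-\Psi(\mathbf N_t)-\sqrt b\,\mathrm D\Psi(\mathbf N_t^\circ)\mathbf X_s\prec\sqrt b\,\varepsilon_L .$$

Take $s=t-2\tau$, condition on $\mathcal F_s$, and evaluate Lemma 6 at $S=S_s$. Truncating the filter at $\tau$ causes errors $\prec\beta^\tau$. The derivative term contributes $\sqrt b\,aq_s$ to the first average in (14).

For the term $\Psi(\mathbf N_t)$, substitute $\mathbf X_t=\mathbf X_s-\alpha\sum_{v=s}^{t-1}\Psi(\mathbf P_v)$. Since $\Psi(\mathbf N_t)$ is centered given $\mathcal F_{t-\tau+1}$, only the times $v>t-\tau$ contribute. By the second claim, they contribute $-\alpha\sum_{l\ge1}\Gamma_l$. All errors in these two calculations are $\prec\sqrt b\,\varepsilon_L$.

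The second average in (14) has conditional mean $\Gamma_0$ up to an error $\prec\varepsilon_L$. Therefore
$$\mathbb E[q_{t+1}-q_t\mid\mathcal F_s]+\eta b\,F(q_s)\prec b\,\varepsilon_L,\qquad F(q)=2aq-\eta\Omega,$$
where $a$ and $\Omega$ are evaluated at $S=\sigma^2+q$.

The increment of $(q_t-q_\star)^2$ equals $2(q_s-q_\star)(q_{t+1}-q_t)$ up to an error $\prec b^2$. Summing its expectation over $t$ gives
$$\overline{\mathbb E}\,(q_t-q_\star)F(q_t)\le\varepsilon_L(\log L)^C .$$
By the proof of Lemma 1, the continuous function $(q-q_\star)F(q)$ is positive except at $q_\star$, and it tends to infinity with $q$. Markov's inequality proves $q_t\rightsquigarrow q_\star$. □

The total correction written by one example is governed by the bounded block diagonal operator
$$\bar{\mathbf R}_t=\eta p\sum_{j\ge0}c_j\mathbf R_{t+j}.$$

**Lemma 10.** *If $\mathbf\Pi$ is $\mathcal F_{t-\tau}$-measurable and $\|\mathbf\Pi\|_{\rm op}\le1$, then*
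$$N^{-1}\operatorname{tr}\big[\mathbf\Pi(\bar{\mathbf R}_t-\kappa_\star\mathbf I)\big]\rightsquigarrow0,\qquad N^{-1}\operatorname{tr}\big[\mathbf\Pi(\bar{\mathbf R}_t\bar{\mathbf R}_t^\top-J\mathbf I)\big]\rightsquigarrow0 .$$

*Proof.* Take $s=t-\tau$. By Lemma 9, replacing $\bar{\mathbf R}_t$ by $\eta p\sum_{j<\tau}c_j\mathrm D\Psi(\mathbf N^\circ_{t+j})$ changes each normalized trace by an error $\prec\varepsilon_L$. Given $\mathcal F_s$, the new operator has independent bounded blocks. Each normalized trace then has conditional variance $O(1/L)$. Lemma 6 gives the conditional means, which are continuous in $S_s$. Now use $q_s\rightsquigarrow q_\star$ and (10). □

## C PROOF OF THEOREM 2

### C.1 Three Tools

For a matrix $\mathbf Q$ with $k$ columns, let $\operatorname{vol}\mathbf Q=\det(\mathbf Q^\top\mathbf Q)^{1/2}$. This is the Euclidean norm of the vector of its $k\times k$ minors.

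**Lemma 11** (Replacing one example)**.** *Let $\Phi$ be a vector of real polynomials of degree at most two on $\mathbb R^N$, let $\mathbf z$ be standard Gaussian, and let $\mathbf z_0\in\mathbb C^N$. Then $\|\Phi(\mathbf z)\|\ge e^{-\Delta}\|\Phi(\mathbf z_0)\|$ for a random variable $\Delta\ge0$ with $\mathbb E\Delta^2\le C\log^2(N+\|\mathbf z_0\|)$.*

*Proof.* Hermite expansion and Cauchy–Schwarz give $\|\Phi(\mathbf z_0)\|^2\le C(N+\|\mathbf z_0\|^2)^2\,\mathbb E\|\Phi(\mathbf z)\|^2$. The inequality of Carbery & Wright (2001) states that a nonzero real polynomial $P$ of degree at most $d$ satisfies $\Pr(|P(\mathbf z)|\le\varepsilon\,\mathbb E|P(\mathbf z)|)\le Cd\,\varepsilon^{1/d}$. Apply it to $P=\|\Phi\|^2$ with $d=4$, and integrate the tail. □

A minor is an affine function of a rank-one update. It is therefore quadratic in $\mathbf a$ when the update has the form $\mathbf B_1\mathbf a\mathbf a^\top\mathbf B_2$. Hence Lemma 11 applies to volumes, one example at a time.

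**Lemma 12** (Volume after a low-rank update)**.** *Let $\mathbf Q$ have orthonormal columns. Put $\mathbf E=\mathbf I-\mathbf F\mathbf Q^\top\mathbf C$, and suppose that $\mathbf J_\perp=\mathbf C^\top(\mathbf I-\mathbf Q\mathbf Q^\top)\mathbf C$ is invertible. Then*
$$\operatorname{vol}(\mathbf Q-\mathbf C\mathbf F)^2=\det\mathbf J_\perp\cdot\det(\mathbf F\mathbf F^\top+\mathbf E\mathbf J_\perp^{-1}\mathbf E^\top).$$

*Proof.* The Gram matrix is
$$\mathbf I+\begin{pmatrix}\mathbf F^\top&\mathbf Q^\top\mathbf C\end{pmatrix}\begin{pmatrix}\mathbf C^\top\mathbf C\mathbf F-\mathbf C^\top\mathbf Q\\-\mathbf F\end{pmatrix}.$$
Exchange the two factors inside the determinant. Then add $\mathbf C^\top\mathbf C$ times the second block row to the first. The result is
$$\det\begin{pmatrix}\mathbf E^\top&\mathbf J_\perp\\-\mathbf F\mathbf F^\top&\mathbf E\end{pmatrix}.$$
The Schur complement of $\mathbf J_\perp$ gives the formula. □

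The third tool is concentration. Let $\mathbf\Xi$ be a standard Gaussian matrix with $N$ rows and at most $B$ columns. Let $\mathbf B$ be a fixed $N\times N$ matrix with $\|\mathbf B\|_{\rm op}\le C$. For unit vectors $\mathbf u,\mathbf v$, the Hanson–Wright inequality (Rudelson & Vershynin, 2013) bounds the probability that $\mathbf u^\top\mathbf\Xi^\top\mathbf B\mathbf\Xi\mathbf v$ deviates from its mean by $\varepsilon N/2$ by $2e^{-c_\varepsilon N}$. A union bound over two $\frac14$-nets gives
$$\Pr\Big(\big\|N^{-1}\mathbf\Xi^\top\mathbf B\mathbf\Xi-N^{-1}(\operatorname{tr}\mathbf B)\mathbf I\big\|_{\rm op}>\varepsilon\Big)\le2\cdot81^Be^{-c_\varepsilon N}.\tag{15}$$

### C.2 Coordinates That Include Pending Momentum

Fix $k=\lfloor xN\rfloor$. Start the linearized dynamics from a standard Gaussian $2N\times k$ matrix $(\Delta\mathbf W_0;\Delta\mathbf M_0)$. It is independent of the batches, and we include it in $\mathcal F_0$.

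Condition on the Jacobian product and use its singular value decomposition. The volume of $(\Delta\mathbf W_t;\Delta\mathbf M_t)$ is $\exp(t\sum_{i\le k}\lambda_i(t))$ times a factor that lies between the absolute determinant of a $k\times k$ Gaussian matrix and the initial volume. The logarithm of this factor is bounded in $L^1$, uniformly in $t$. It therefore suffices to follow this volume.

Define
$$\mathbf V_t=\alpha\Delta\mathbf M_t,\qquad \mathbf T_t=\sum_{j\ge0}\beta^{j+2}\mathbf R_{t+j},\qquad \mathbf Y_t=\Delta\mathbf W_t-\mathbf T_t\mathbf V_t .$$
Thus $\mathbf Y_t$ includes every future weight change that the stored momentum will cause. It is a matrix version of the usual auxiliary sequence for momentum methods (see Ghadimi et al., 2015). The operators $\mathbf T_t$ are uniformly bounded and satisfy $\mathbf T_t=\beta^2\mathbf R_t+\beta\mathbf T_{t+1}$. Differentiating (1) gives the exact recursion
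$$\mathbf Y_{t+1}=\mathbf Y_t-\bar{\mathbf R}_t\widehat{\mathbf H}_t\Delta\mathbf W_t,\qquad \mathbf V_{t+1}=\beta\mathbf V_t+(1-\beta)\eta p\,\widehat{\mathbf H}_t\Delta\mathbf W_t .\tag{16}$$

For $0\le\theta\le1$, put
$$v_t^\theta=\log\operatorname{vol}(\mathbf Y_t;\theta\mathbf V_t),\qquad d_t^\theta=(v^\theta_{t+1}-v^\theta_t)/B .$$
We have $v_t^0\le v_t^\theta$, and each $v_0^\theta$ is integrable. For $\theta>0$, the difference between $v_t^\theta$ and $\log\operatorname{vol}(\Delta\mathbf W_t;\Delta\mathbf M_t)$ is bounded uniformly in $t$. We will bound $d^0_t$ from below and $d^\theta_t$ from above.

To analyze update $t$, we condition on $\mathcal F_t$ and on the whole sequence $(\zeta_v,\mathbf Z_v)_{v\ge0}$, including its future. This fixes $\mathbf Y_t,\mathbf V_t,\mathbf T_t,\bar{\mathbf R}_t,\mathbf\Lambda_t$, and $\mathbf a_1$. By Lemma 7, the vectors $\mathbf z_{t,2},\dots,\mathbf z_{t,B}$ remain independent standard Gaussians.

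### C.3 Bounds That Hold at Every Update

Apply Lemma 11 to the minors of $\mathbf Y_{t+1}$ as functions of $\mathbf z_{t,2}$. Use the complex point $\mathbf z_0=\mathrm i\,\mathbf\Lambda_t^{-1}\mathbf a_1$, which satisfies $\|\mathbf z_0\|\prec\sqrt N$. At this point $\mathbf a_1\mathbf a_1^\top+\mathbf a_2\mathbf a_2^\top=0$. If $\mathbf Y'_{t+1}$ denotes the update without the first two examples, then
$$\log\operatorname{vol}\mathbf Y_{t+1}\ge\log\operatorname{vol}\mathbf Y'_{t+1}-\Delta_t,\qquad \overline{\mathbb E}\Delta_t^2\le C\log^2L .\tag{17}$$
Remove the remaining examples one at a time, using $\mathbf z_0=0$. With no examples, the update leaves $\mathbf Y_t$ unchanged. Hence every $\mathbf Y_t$ has rank $k$ almost surely, and
$$\overline{\mathbb E}\,(d_t^0)_-^2\le C\log^2L .\tag{18}$$

For $\theta>0$, write (16) in the coordinates $(\mathbf Y;\theta\mathbf V)$. It is $\mathbf D_\beta=\operatorname{diag}(\mathbf I,\beta\mathbf I)$, followed by a perturbation of the identity with rank at most $B$ and norm at most $C_\theta\|\widehat{\mathbf H}_t\|_{\rm op}$. The second map has at most $B$ singular values above one. The norm $\|\widehat{\mathbf H}_t\|_{\rm op}$ has bounded moments, because the original features are standard Gaussian and $B\le N$. Thus
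$$\overline{\mathbb E}\,(d_t^\theta)_+^2\le C_\theta .\tag{19}$$

### C.4 The Subspace Is Nearly Horizontal and Unbiased

Volume ratios do not depend on the basis of the subspace. At time $t$, choose a basis in which $\mathbf Y=\mathbf Y_t$ has orthonormal columns and $\mathbf V=\mathbf V_t$ has orthogonal columns, of norms $s_1,\dots,s_k$. Put
$$h_t=\sum_i\frac{s_i^2}{1+s_i^2}.$$
For $\theta=1$, the map $\mathbf D_\beta$ multiplies the volume by at most $e^{-(1-\beta^2)h_t/2}$. Hence
$$v^1_{t+1}-v^1_t\le B\log(1+C\|\widehat{\mathbf H}_t\|_{\rm op})-\tfrac12(1-\beta^2)h_t .$$
Sum this inequality, and use $v^1_t\ge v^0_t$ and (18). We get $\overline{\mathbb E}h_t\le CB\log L$.

Call a column *steep* if $s_i>b^{1/4}$, and *flat* otherwise. The number $n_t$ of steep columns is at most $2h_tb^{-1/2}$. Therefore
$$h_t/N\rightsquigarrow0,\qquad n_t/N\rightsquigarrow0 .\tag{20}$$

Let $\mathbf\Pi_t$ project onto the range of $\mathbf Y_t$. It depends on the future through $\mathbf T_t$, so we compare it with a projector that does not. Put $s=t-\tau$, and let $\mathbf\Pi^\circ$ project onto the range of $\Delta\mathbf W_s$. This projector is $\mathcal F_s$-measurable and has rank at most $k$. Each flat column of $\mathbf Y_s$ lies within $Cb^{1/4}$ of its range. Hence
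$$\|\mathbf\Pi_s-\mathbf\Pi^\circ\|^2\le2\|(\mathbf I-\mathbf\Pi^\circ)\mathbf\Pi_s\|^2\le2n_s+Cb^{1/2}N .$$
By (16), the ranges of $\mathbf Y_t$ and $\mathbf Y_s$ share a subspace of dimension at least $k-\tau B$. So $\|\mathbf\Pi_t-\mathbf\Pi_s\|^2\le2\tau B$.

Together these bounds give $N^{-1}\|\mathbf\Pi_t-\mathbf\Pi^\circ\|^2\rightsquigarrow0$. Apply Lemma 10 to $\mathbf\Pi^\circ$ and to $\mathbf I-\mathbf\Pi^\circ$. We obtain
$$N^{-1}\operatorname{tr}(\mathbf\Pi_t\bar{\mathbf R}_t)\rightsquigarrow\kappa_\star x,\qquad N^{-1}\|(\mathbf I-\mathbf\Pi_t)\bar{\mathbf R}_t\|^2\rightsquigarrow J(1-x).\tag{21}$$

### C.5 The Lower Bound

Let $\mathbf\Xi$ have columns $\mathbf z_{t,3},\dots,\mathbf z_{t,B}$. In the basis above, $\mathbf Y'_{t+1}=\mathbf Y-\mathbf C\mathbf F$, with
$$\mathbf C=N^{-1/2}\bar{\mathbf R}_t\mathbf\Lambda_t\mathbf\Xi,\qquad \mathbf F=N^{-1/2}\mathbf\Xi^\top\mathbf\Lambda_t(\mathbf Y+\mathbf T_t\mathbf V).$$
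Split the columns of $\mathbf Y$, $\mathbf V$, and $\mathbf F$ into flat and steep parts. We have $\|\mathbf V_{\rm fl}\|_{\rm op}\le b^{1/4}$, and $\mathbf\Lambda_t$ changes the normalized trace of a bounded matrix by $O(1/N)$. Equations 15, 20, and 21 give
$$\mathbf J_\perp\rightsquigarrow J(1-x)\mathbf I,\qquad \mathbf F_{\rm fl}\mathbf F_{\rm fl}^\top\rightsquigarrow x\mathbf I,\qquad \mathbf F_{\rm fl}\mathbf Y_{\rm fl}^\top\mathbf C\rightsquigarrow\kappa_\star x\,\mathbf I,\qquad \mathbf Y_{\rm st}^\top\mathbf C\rightsquigarrow0 .$$

The matrix $\mathbf F_{\rm st}$ may be arbitrarily large. We show that it cannot reduce the volume appreciably. Suppose the four limits hold up to a small error $\varepsilon$. For a unit vector $\mathbf u$, put $y=\|\mathbf F_{\rm st}^\top\mathbf u\|$ and $y_0=|1-\kappa_\star x|/\sqrt{J(1-x)}$. Then
$$\mathbf u^\top(\mathbf F\mathbf F^\top+\mathbf E\mathbf J_\perp^{-1}\mathbf E^\top)\mathbf u\ \ge\ x-\varepsilon+y^2+\big(y_0-C\varepsilon(1+y)\big)_+^2\ \ge\ x+y_0^2-C'\varepsilon,$$
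uniformly in $y\ge0$.

Since $J(1-x)(x+y_0^2)=\mathcal P(x)>0$, Lemma 12 gives $\operatorname{vol}(\mathbf Y'_{t+1})^2\ge(\mathcal P(x)-C\varepsilon)^{B-2}$. With (17), this proves
$$\big(d_t^0-\tfrac12\log\mathcal P(x)\big)_-\rightsquigarrow0 .$$
The exceptional updates have frequency $O(L^{-c})$. By (18) and Cauchy–Schwarz, they contribute $O(L^{-c/2}\log L)$ to the mean. Therefore
$$\lim_{L\to\infty}\overline{\mathbb E}\,\big(d_t^0-\tfrac12\log\mathcal P(x)\big)_-=0 .\tag{22}$$

### C.6 The Upper Bound

Fix $0<\theta\le1$. Normalize the columns of $(\mathbf Y;\theta\mathbf V)$ to obtain an orthonormal frame $\mathbf Q=(\mathbf Q_1;\mathbf Q_2)$. Then $\|\mathbf Q-(\mathbf Y;0)\|^2\le2h_t$. Equation 16 sends $\mathbf Q$ to $\mathbf D_\beta(\mathbf Q-\mathbf B_1\widehat{\mathbf H}_t\mathbf B_2)$, where
$$\mathbf B_1=\big(\bar{\mathbf R}_t;\ -\theta(1-\beta)\beta^{-1}\eta p\,\mathbf I\big),\qquad \mathbf B_2=\mathbf Q_1+\theta^{-1}\mathbf T_t\mathbf Q_2 .$$
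Both matrices have operator norm at most $C_\theta$, and $\|\mathbf B_2-\mathbf Y\|^2\le C_\theta h_t$.

Dropping the contraction $\mathbf D_\beta$ can only increase the volume. Next apply Lemma 11 with $\mathbf z_0=\mathbf\Lambda_t^{-1}\mathbf a_1$. It lets us replace $\mathbf a_1$ by $\mathbf\Lambda_t\mathbf z$, for a new independent Gaussian $\mathbf z$, at an additive cost in log volume with the second moment bound of (17).

Let $\mathbf\Xi$ have columns $\mathbf z,\mathbf z_{t,2},\dots,\mathbf z_{t,B}$. Use Lemma 12 with
$$\mathbf C=N^{-1/2}\mathbf B_1\mathbf\Lambda_t\mathbf\Xi,\qquad \mathbf F=N^{-1/2}\mathbf\Xi^\top\mathbf\Lambda_t\mathbf B_2 .$$
Equations 15, 20, and 21 give
$$\mathbf F\mathbf F^\top\rightsquigarrow x\mathbf I,\qquad \mathbf E\rightsquigarrow(1-\kappa_\star x)\mathbf I,\qquad \mathbf J_\perp\rightsquigarrow\big(J(1-x)+C_1\theta^2\big)\mathbf I,$$
where $C_1=((1-\beta)\eta p/\beta)^2$. Equation 19 controls the exceptional updates. Hence
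$$\lim_{L\to\infty}\overline{\mathbb E}\,\Big(d_t^\theta-\tfrac12\log\big(\mathcal P(x)+C_1\theta^2x\big)\Big)_+=0 .\tag{23}$$

### C.7 Completion of the Proof

At fixed $L$ and $\theta$, up to errors of order $1/t$ in $L^1$,
$$\frac1t\sum_{v<t}d_v^0\ \le\ \frac1B\sum_{i\le k}\lambda_i(t)\ \le\ \frac1t\sum_{v<t}d_v^\theta .$$
Let $t\to\infty$, then $L\to\infty$, then $\theta\to0$. Equations 22 and 23 give the first limit in (5).

The exponents are ordered. Thus $\lambda_{\lfloor xN\rfloor}$ lies between their average over the indices in $(xN,(x+\varepsilon)N]$ and their average over $((x-\varepsilon)N,xN]$. Apply the first limit at $x$ and at $x\pm\varepsilon$, and let $\varepsilon\to0$. This gives the second limit. □

## D UNSTABLE DIRECTIONS AND LOCAL MODES

*Proof of Corollary 3.* The polynomial $\mathcal P$ is strictly concave and is positive on $[0,1)$. By (6), on $(0,1)$ its derivative is positive for $x<x_\star$ and negative for $x>x_\star$. Also $\mathcal P(x)>1$ for $0<x<2x_\star$, and $\mathcal P(x)<1$ for $x>2x_\star$. We have $x_\star<1/2$ because $1/f>1>\pi_1$.

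The exponents are ordered, so their partial sums are concave in $k$. Parts 1 and 3 now follow from Theorem 2.

For Part 2, the sum of the positive exponents is the largest partial sum, including the empty sum. If $x_\star>0$, the index $\lfloor x_\star N\rfloor$ gives the lower bound $\frac12\log\mathcal P(x_\star)$. If $x_\star=0$, the empty sum gives it. For any $k$, ordering gives
$$\sum_i(\lambda_i)_+\le\sum_{i\le k}\lambda_i+2N|\lambda_k| .$$
If $x_\star>0$, take $k=\lfloor x_\star N\rfloor$ and use $\mathcal P'(x_\star)=0$. If $x_\star=0$, use the sharper error term $k(\lambda_k)_-+2N(\lambda_k)_+$ with $k=\lfloor\varepsilon N\rfloor$, and let $\varepsilon\to0$. Evaluating (6) at $x_\star$ gives the stated value.

For Part 4, (3) gives $q_\star/\sigma^2\to\infty$. Hence $f\to1$ and $u\to0$. By Appendix A, $\pi_1$ and $D$ converge to their values for $\Psi_0$. Thus $\mathcal P$ converges, and
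$$x_\star\longrightarrow\frac12\cdot\frac{D-1}{(D-1)+(1-\pi_1)} .$$
Every nonlinear Hermite component has degree at least three, so $D-1\ge2(1-\pi_1)>0$. The limit therefore lies in $[1/3,1/2)$. □

*Proof of Theorem 4.* Use Lemma 7. The eigenvalues of $\mathbf K_t$ are $N-B$ zeros together with the eigenvalues of the $B\times B$ matrix with entries $(\eta p/N)\,\mathbf a_i^\top\mathbf R_t\mathbf a_j$.

The argument of Lemma 10 gives $(\eta p/N)\operatorname{tr}\mathbf R_t\rightsquigarrow\kappa_\star$. By (15), the block $i,j\ge2$ approaches $\kappa_\star\mathbf I$. The off-diagonal parts of the first row and column are conditionally Gaussian and have norm $\prec\sqrt{B/N}$.

For the corner entry, $\|\mathbf a_1-\mathbf Z_t\|^2\prec B$. Lemma 9 and Chebyshev's inequality show that this entry approaches
$$\kappa_1=\eta\,\mathbb E\langle\mathbf Z_0,\mathrm D\Psi(\mathbf N_0)\mathbf Z_0\rangle,$$
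in the notation of Lemma 6 at $S=\sigma^2+q_\star$.

Write $\mathbf Z_0=\varrho\,\mathbf z_0+\sqrt{1-\varrho^2}\,\mathbf z'$. Here $\mathbf z_0=\mathbf N_0/(\bar c\sqrt S)$, the standard Gaussian matrix $\mathbf z'$ is independent of $\mathbf N_0$, and $\varrho=c_0/\bar c\in(0,1)$. Then
$$\kappa_1=(1-\varrho^2)\kappa_\star+\eta\varrho^2\,\mathbb E\langle\mathbf z_0,\mathrm D\Psi(\mathbf N_0)\mathbf z_0\rangle .$$
By (9), the last expectation is $O(\delta/S)$, while $\kappa_\star=\eta pa\ge c\eta/\sqrt S$. These constants depend only on $m,n,g,\beta$. Hence $\kappa_1/\kappa_\star=1-\varrho^2+O(\delta_0)$, which lies in $(0,1)$ for small $\delta_0$.

The $B\times B$ matrix therefore approaches $\operatorname{diag}(\kappa_1,\kappa_\star,\dots,\kappa_\star)$ in operator norm, in the sense of $\rightsquigarrow$. The limit is diagonal, so every eigenvalue approaches $\{\kappa_1,\kappa_\star\}$. This proves Part 1.

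Both limits lie strictly between the two edges. By continuity of the roots of (7), nearby complex values of $\kappa$ also give multipliers in the open unit disk. Each of the $N-B$ zero eigenvalues gives the multipliers $1$ and $\beta$. The vectors $(\mathbf w,0)$ with $\mathbf H_t\mathbf w=0$ supply $N-B$ independent eigenvectors for the multiplier $1$, so this multiplier is semisimple. Thus $\mathbf A_t$ has spectral radius one and bounded powers. □
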